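# Variable Stepsizes Alone Accelerate the Gradient Method for Nonconvex Problems with Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that a variable stepsize, without any inertial term, can improve the order of convergence of the gradient method on nonconvex problems. The objective is assumed to be bounded below, with Lipschitz gradient and Hessian. We give two stepsize strategies that use only the two Lipschitz constants and the gradients at the iterates. The first reaches a gradient of norm at most $\varepsilon$ in $O(\varepsilon^{-7/4}\log(1/\varepsilon))$ steps, independently of the dimension. Up to the logarithm, this is optimal among deterministic first-order methods. The second needs $O(\varepsilon^{-3/2})$ steps, with a constant exponential in the dimension. If the objective is also coercive and has Kurdyka–Łojasiewicz exponent $\theta<1/3$, the two strategies improve the usual rate $O(k^{-1/(1-2\theta)})$ of the function values to $O((\log k/k)^{4/(3-7\theta)})$ and $O(k^{-2/(1-3\theta)})$. The second converges linearly for $\theta\ge1/3$. Examples show that the usual rate cannot be improved in general with bounded stepsizes, or in the presence of a constraint.

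**Keywords** Nonconvex, Gradient method, Variable stepsize strategy, Nonmonotone, Kurdyka–Łojasiewicz property, Complexity

**Mathematics Subject Classification** 90C26 · 65K05 · 90C60

## 1 Introduction

Many models in signal processing and learning lead to the problem

$$\text{(P)}\qquad \min_{x\in\mathbb R^n}F(x)=f(x)+g(x),$$

with $f$ smooth and $g$ proper and lower semicontinuous. Accelerated proximal gradient methods for (P) take the form

$$y_k=x_k+\gamma_k(x_k-x_{k-1}),\qquad x_{k+1}\in\operatorname{prox}_{\lambda_kg}\big(y_k-\lambda_k\nabla f(y_k)\big).$$

They have two means of gaining speed, the inertial parameter $\gamma_k$ and the stepsize $\lambda_k$.

Liu and Wang [16] use both. Their method lets the function value rise occasionally, and it varies the stepsize without a line search. A convergent control series limits the growth of the stepsize. Under the Kurdyka–Łojasiewicz (KŁ) inequality with desingularizing function $\frac C\theta t^\theta$, $\theta<1/2$, they obtain

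$$|F(x_k)-F^*|=O\big(k^{-1/(1-2\theta)}\big).\tag{1}$$

This is the classical rate of descent methods with a constant stepsize (see [4]). In their experiments, however, the variable stepsize is consistently faster than the constant one. We ask whether the stepsize by itself can change the order of convergence.

For general (P) it cannot, and a convergent control series also rules this out (Section 5). We therefore take $g=0$, allow unbounded stepsizes, and study the plain gradient method

$$x_{k+1}=x_k-\lambda_k\nabla f(x_k),\qquad\lambda_k>0,\tag{2}$$

under the following assumption.

**(A)** The function $f$ is $C^2$ and bounded below, $\nabla f$ is $L$-Lipschitz, and $\nabla^2f$ is $M$-Lipschitz, where $L,M>0$.

We write $\Delta=f(x_0)-\inf f$, and call $x$ *$\varepsilon$-stationary* if $\|\nabla f(x)\|\le\varepsilon$.

With bounded stepsizes, (2) may need order $\varepsilon^{-2}$ steps to reach such a point, as a function that is linear on a long interval shows. Under (A), inertial methods need $O(\varepsilon^{-7/4})$ gradients. This was first proved with logarithmic factors [6,12] and then without them [15]. Zhou [20] recently showed that this order is optimal for deterministic first-order methods when the dimension is unrestricted. The cubically regularized Newton method needs $O(\varepsilon^{-3/2})$ iterations [17], also with finite-difference Hessians [7], and its KŁ rates are given in [21]. All these methods move in directions other than the negative gradient.

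Acceleration by stepsizes goes back to the Chebyshev steps of Young [19] for convex quadratics. Stable orderings of these steps were found by Lebedev and Finogenov [14], and were analyzed under additive noise by Agarwal, Goel and Zhang [2]. For smooth convex functions, long steps give a partial acceleration [3,11]. For example, the silver stepsizes of [3] reduce the dependence on the condition number $L/\mu$ to about $(L/\mu)^{0.79}$. Davis, Drusvyatskiy and Jiang [9] obtain nearly linear local convergence near minimizers with fourth-order growth, under further regularity assumptions and with information on the optimal value. We know of no earlier stepsize rule for (2) that improves the order $\varepsilon^{-2}$, or the exponent in (1), for all functions satisfying (A).

We give two such rules. Neither uses function values, rejects a step, or evaluates a gradient away from the iterates. The orders are as follows, where the last column assumes in addition that $f$ is coercive and has the KŁ property.

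| | steps to an $\varepsilon$-stationary point | $f(x_k)-f^*$ for $\theta<1/3$ |
|---|---|---|
| constant stepsize | $\varepsilon^{-2}$ | $k^{-1/(1-2\theta)}$ |
| Algorithm 1 | $\varepsilon^{-7/4}\log(1/\varepsilon)$ | $(\log k/k)^{4/(3-7\theta)}$ |
| Algorithm 2 | $n^22^{3n/2}\varepsilon^{-3/2}$ | $k^{-2/(1-3\theta)}$ |

Thus, under (A), inertia improves the dimension-free worst-case complexity by at most a logarithm. In fixed dimension, the gradient method attains the complexity order of the cubically regularized Newton method, and it more than doubles the exponent in (1). Our constants are large, and we make no claim about practical performance.

Section 2 presents Algorithm 1 and Section 3 presents Algorithm 2. Section 4 proves convergence of the iterates and the KŁ rates. Section 5 contains the two negative examples. The lemma on the stepsizes of Algorithm 1 is proved in Appendix A.

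## 2 A Nonmonotone Stepsize Strategy Independent of the Dimension

Assumption (A) is in force in Sections 2–4. Both algorithms are divided into cycles. A cycle has a starting point $z$, a tolerance $0<\tau<\|\nabla f(z)\|$ and a horizon $T>0$.

> **Cycle$(z,\tau,T)$.** Set $x=z$ and $E=0$. Repeat: take a proposed stepsize $h>0$, and set in turn
> $$\lambda=\min\Big\{h,\ \frac{T\tau^2-E}{\|\nabla f(x)\|^2}\Big\},\qquad E\leftarrow E+\lambda\|\nabla f(x)\|^2,\qquad x\leftarrow x-\lambda\nabla f(x),$$
> until $E=T\tau^2$ or $\|\nabla f(x)\|\le\tau$. Return $x$.

There are two ways for a cycle to end.

**Case 1.** It ends with $E=T\tau^2$. We call it a *full cycle*. Only its last step can be shorter than proposed.

**Case 2.** It ends with $E<T\tau^2$, so that $\|\nabla f(x)\|\le\tau$. We call it a *halving cycle*. None of its steps is shortened.

Every gradient used for a step has norm greater than $\tau$. Hence, at any moment of a cycle, the sum $t$ of the stepsizes and the length $\ell$ of the path satisfy

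$$t\le E/\tau^2\le T,\qquad \ell\le E/\tau\le T\tau.\tag{3}$$

The test on $E$ is modelled on the restart test of Li and Lin [15]. The starting points of the cycles are denoted by $z_0=x_0,z_1,\dots$, and the algorithms stop if $\nabla f(z_s)=0$.

We now define the proposed stepsizes. A *word* is a finite sequence of positive numbers, and juxtaposition means concatenation. For $a\ge1$ put $a^\pm=2a\pm2\sqrt{a^2-a}$. Given $J=2^m$ with an integer $m\ge1$, let

$$S_0(a)=(a),\qquad S_{j+1}(a)=S_j(a^-)\,S_{j-m}(1)\,S_j(a^+),\qquad W_J=S_0(1)S_1(1)\cdots S_J(1).\tag{4}$$

The middle word is omitted when $j<m$. Without the middle words, (4) is a recursive ordering of Chebyshev steps of the kind studied in [2,14]. The middle words at most double the length. Their purpose is to damp errors before a long step amplifies them.

> **Algorithm 1**
>
> **Step $s$** ($s=0,1,\dots$). Set $\tau=\tau_s=\frac12\|\nabla f(z_s)\|$. Let $J=J(\tau)$ be the least of $2,4,8,\dots$ with $16^J\ge L^2/(M\tau)$, and let
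> $$T(\tau)=\frac1{1500\,J^2\sqrt{M\tau}}.$$
> Compute $z_{s+1}=\mathrm{Cycle}(z_s,\tau,T(\tau))$, proposing the entries of $W_J/L$ in order.

The analysis rests on the following property. For a word $(h_1,\dots,h_N)$ put

$$P_{i,k}(\sigma)=\prod_{i<l\le k}(1-h_l\sigma),\qquad P_k=P_{0,k},\qquad t_k=\sum_{i\le k}h_i,\qquad\Lambda_{i,k}=\max_{i\le l\le k}h_l,$$

and let $\|P\|$ be the maximum of $|P|$ on $[0,L]$.

**Definition 2.1** Let $X\ge1$. The word is *$X$-stable* if, for all $1\le k\le N$ and $\sigma\in[0,L]$,

$$\sigma\sum_{i=1}^kh_iP_{i-1}(\sigma)^2\le10\big(1-P_k(\sigma)^2\big),\tag{5}$$

$$\sum_{i=1}^k\frac{h_i\|P_{i,k}\|}{\sqrt{\Lambda_{i,k}}}\le X\sqrt{t_k}.\tag{6}$$

These conditions imply $\|P_k\|\le1$ and $\sum_{i\le k}h_i\|P_{i,k}\|\le Xt_k$.

**Lemma 2.1** *The entries of $W_J/L$ sum to at least $4^J/L$. Take its first $N$ entries, possibly decrease the last one, and let $t$ be the sum of the resulting word. This word is $4464J^4$-stable. Moreover $N\le8\sqrt{Lt}$, unless the word consists of a single decreased entry.*

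*Proof.* See Appendix A. ∎

Since $4^J/L\ge(M\tau)^{-1/2}>T(\tau)$, it follows from (3) that a cycle ends before its word is exhausted.

The next lemma replaces the usual descent lemma. As in [12,15], we split the space according to the eigenvalues of the Hessian.

**Lemma 2.2** *Let $(h_1,\dots,h_N)$ be $X$-stable. Let $x_i=x_{i-1}-h_id_{i-1}$, where $d_i=\nabla f(x_i)$, and put*

$$t=t_N,\qquad E=\sum_{i=1}^Nh_i\|d_{i-1}\|^2,\qquad\ell=\sum_{i=1}^Nh_i\|d_{i-1}\|.$$

*Suppose that $\|d_i\|\ge\frac12\|d_0\|>0$ for $i<N$, and that $\kappa:=M\ell Xt\le1/480$. Then $f(x_N)\le f(x_0)-E/80$.*

*Proof.* Put $H=\nabla^2f(x_0)$, $\eta=M\ell$ and $b=\sqrt{E/t}$. The hypothesis on the gradients and the Cauchy–Schwarz inequality give

$$\|d_0\|\le2b,\qquad\ell\le tb,\qquad\eta\ell\le\kappa b,\qquad\eta\ell^2\le\kappa E.$$

On the polygonal path through the iterates we have $\|\nabla^2f-H\|\le\eta$. Therefore

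$$d_i=(I-h_iH)d_{i-1}+\xi_i,\qquad\|\xi_i\|\le\eta h_i\|d_{i-1}\|,\qquad\sum_i\|\xi_i\|\le\eta\ell.\tag{7}$$

Superscripts $+$ and $-$ will denote the projections on the sums of the eigenspaces of $H$ with nonnegative and with negative eigenvalues.

**Step 1. The gradients.** By (7), $\|d_i^-\|\ge\|d_{i-1}^-\|-\|\xi_i\|$. For $i\le l\le N$ this gives

$$\|d_{i-1}^-\|\le\|d_{l-1}\|+\eta\ell\le\sqrt{E/h_l}+b.$$

Since $\Lambda_{i,k}\le t$, we obtain

$$\|d_{i-1}^-\|\le2\sqrt{E/\Lambda_{i,k}}\qquad(1\le i\le k\le N).\tag{8}$$

Next put

$$r_k=d_k^+-P_k(H)d_0^+=\sum_{i=1}^kP_{i,k}(H)\xi_i^+.$$

We claim that

$$\|r_k\|\le5\kappa b\qquad(0\le k\le N).\tag{9}$$

Suppose this holds for all indices below $k$. For $i\le k$ we then have $\|d_{i-1}^+\|\le3b$, so (8) yields $\|d_{i-1}\|\le5\sqrt{E/\Lambda_{i,k}}$. By (6) and (7), $\|r_k\|\le5\eta X\sqrt{Et}=5\kappa b$. This proves (9).

**Step 2. The quadratic model.** Let $q(u)=\langle d_0,u\rangle+\frac12\langle Hu,u\rangle$ and $u_i=x_i-x_0$. Along the path, $\nabla f(x)-\nabla q(x-x_0)$ has norm at most $\eta\ell$. Denote its value at $x_i$ by $e_i$. Integration along the path gives

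$$f(x_N)-f(x_0)\le q(u_N^-)+q(u_N^+)+\kappa E.\tag{10}$$

Write $E^\pm=\sum_ih_i\|d_{i-1}^\pm\|^2$, so that $E=E^++E^-$. Since $q$ is concave on the negative subspace,

$$q(u_N^-)\le-\sum_ih_i\langle d_{i-1}^--e_{i-1}^-,d_{i-1}^-\rangle\le-E^-+\kappa E.\tag{11}$$

**Step 3. The nonnegative subspace.** Define $\bar u_0=0$ and $\bar u_i=\bar u_{i-1}-h_i(d_0^++H\bar u_{i-1})$. Then $d_0^++H\bar u_i=P_i(H)d_0^+$.

Consider a unit eigenvector with eigenvalue $\sigma\ge0$, along which $d_0$ has component $\gamma$. Its contribution to $q(\bar u_N)$ is $-\gamma^2(1-P_N(\sigma)^2)/(2\sigma)$, or $-\gamma^2t$ if $\sigma=0$. Hence, by (5) and (9),

$$q(\bar u_N)\le-\frac1{20}\sum_ih_i\|P_{i-1}(H)d_0^+\|^2\le-\frac1{20}\Big(\frac{E^+}2-25\kappa^2E\Big).\tag{12}$$

The deviation $w=u_N^+-\bar u_N$ satisfies

$$w=-\sum_ih_iP_{i,N}(H)e_{i-1}^+,\qquad Hw=r_N-e_N^+.$$

Thus $\|w\|\le Xt\eta\ell\le\kappa tb$ and $\|Hw\|\le6\kappa b$. It follows that

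$$q(u_N^+)-q(\bar u_N)=\langle P_N(H)d_0^+,w\rangle+\tfrac12\langle Hw,w\rangle\le(2\kappa+3\kappa^2)E.\tag{13}$$

Adding (10)–(13), we get $f(x_N)-f(x_0)\le-E/40+6\kappa E\le-E/80$. ∎

**Lemma 2.3** *Every iterate $x$ of cycle $s$ of Algorithm 1 satisfies $f(x)\le f(z_s)-E/80$, where $E$ is the value of the counter when $x$ is reached.*

*Proof.* Apply Lemma 2.2 to the steps from $z_s$ to $x$, with $X=4464J^4$ from Lemma 2.1. By (3), $\kappa\le MXT^2\tau=4464/1500^2<1/480$. ∎

So the function value may rise inside a cycle, but never above its value at the start of the cycle.

**Theorem 2.1** *Assume (A), and let $0<\varepsilon\le L^2/(2M)$. Algorithm 1 reaches an $\varepsilon$-stationary point $z_s$ within*

$$C\left(\frac{\sqrt{L\Delta}}{\varepsilon}+\frac{\Delta L^{1/2}M^{1/4}}{\varepsilon^{7/4}}\log\frac{L^2}{M\varepsilon}\right)\tag{14}$$

*gradient steps, where $C$ is an absolute constant. One may replace $\Delta$ by $f(z_0)-\inf_sf(z_s)$.*

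*Proof.* Put $\bar\tau=\varepsilon/2$ and $\bar T=T(\bar\tau)$. All cycles before the first $\varepsilon$-stationary $z_s$ have tolerance greater than $\bar\tau$, and we count only these. The letter $C$ denotes absolute constants.

The definition of $J$ gives $J(\bar\tau)\le C\log(L^2/(M\varepsilon))$, and hence $L\bar T\ge1/C$. For $\tau\ge\bar\tau$ it also gives $J(\bar\tau)\le2J(\tau)+2\log_{16}(\tau/\bar\tau)$, and hence

$$T(\tau)\le C\bar T\,(\bar\tau/\tau)^{1/4}.\tag{15}$$

The function $T(\tau)\tau^2$ is increasing. By Lemma 2.3, there are therefore at most $80\Delta/(\bar T\bar\tau^2)$ full cycles. By Lemma 2.1, (3) and (15), each of them has at most $C\sqrt{L\bar T}$ steps.

In a run of consecutive halving cycles, $\tau_{s+1}\le\tau_s/2$. Cycle $s$ of the run has at most $8\sqrt{Lt}$ steps, where

$$t\le\min\{T(\tau_s),\ 80\Delta/\tau_s^2\}$$

by (3) and Lemma 2.3. Summing geometric series, we see that the whole run has at most $C\min\{\sqrt{L\bar T},\sqrt{L\Delta}/\varepsilon\}$ steps.

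Every maximal run, except possibly one at the start, follows a full cycle. The total number of steps is thus at most

$$C\frac{\sqrt{L\Delta}}\varepsilon+C\frac{\Delta}{\bar T\bar\tau^2}\sqrt{L\bar T},$$

which gives (14). We used $\Delta$ only to bound the total decrease of $f(z_s)$. ∎

By the lower bound of [20], the exponent $7/4$ cannot be improved by any deterministic first-order method with a dimension-free guarantee. The same algorithm eventually attains the accelerated linear rate under the Polyak–Łojasiewicz inequality, without knowing its constant.

**Corollary 2.1** *Assume (A) and $\|\nabla f\|^2\ge2\mu(f-\inf f)$ with $\mu>0$. After finitely many cycles of Algorithm 1, every cycle halves the gradient norm and has at most $102\sqrt{L/\mu}$ steps.*

*Proof.* Lemma 2.3 gives $E\le160\tau_s^2/\mu$. Hence $t\le160/\mu$, and a cycle can be full only if $T(\tau_s)\le160/\mu$. Since $T(\tau)\to\infty$ as $\tau\to0$, all cycles with tolerance below some threshold are halving cycles. By Theorem 2.1 the tolerance falls below this threshold, and it then stays there. Lemma 2.1 bounds the number of steps. ∎

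## 3 A Monotone Stepsize Strategy in Fixed Dimension

The second strategy builds a model of the Hessian from past gradients and uses its reciprocal eigenvalues as stepsizes. Stepsizes of this kind appear in Fletcher's limited memory steepest descent method [10]. The resulting recursive pattern of short and long steps resembles the one used in [13] for separable convex problems. The rule for storing data is the determinant-doubling exchange of Awerbuch and Kleinberg [5].

The data are two $n\times n$ matrices $U$ and $V$. The columns $u_j$ of $U$ are directions, and the columns $v_j$ of $V$ approximate their images under the Hessian.

> **Algorithm 2**
>
> **Step $s$** ($s=0,1,\dots$). Set
> $$\tau=\tau_s=\tfrac12\min_{j\le s}\|\nabla f(z_j)\|,\qquad T=(6n^22^nM\tau)^{-1/2},\qquad\delta_s=MT\tau.$$
> If $s=0$, set $U=\min\{1,\delta_0/L\}I$ and $V=0$. Otherwise multiply $U$ and $V$ by $\delta_s/(2\delta_{s-1})$.
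>
> Compute $z_{s+1}=\mathrm{Cycle}(z_s,\tau,T)$ with the following proposals. At the current point $x$, let $d=\nabla f(x)$, $u=d/\|d\|$ and $c=U^{-1}u$.
>
> *Learning step.* If $|c_j|>2$ for some $j$, propose $1/L$. After the step $x'=x-\lambda d$, replace $u_j$ by $u$ and $v_j$ by $(d-\nabla f(x'))/(\lambda\|d\|)$, for one such $j$.
>
> *Spectral step.* Otherwise let $B$ be the symmetric matrix minimizing $\|BU-V\|_F$. Let $\sigma_1\ge\dots\ge\sigma_n$ be its eigenvalues, with orthonormal eigenvectors $w_1,\dots,w_n$ that are kept fixed while $U$ and $V$ are unchanged. Call the index $a$ *active* if
> $$\sigma_a\langle d,w_a\rangle^2>\frac{\tau^2}{4nT}.$$
> Propose $1/\sigma_a$ for the smallest active index $a$. If no index is active, propose $T$.

By Cramer's rule, a learning step multiplies $|\det U|$ by $|c_j|>2$, so $U$ remains invertible. Since $\delta_s$ is nonincreasing, the columns of $U$ always have norm at most one. A step with proposal $T$ ends the cycle.

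Within cycle $s$ we write $\eta=3n\delta_s$, so that

$$\eta T=\frac1{2n\,2^n}\le\frac14.\tag{16}$$

**Lemma 3.1** *At every point $y$ of the segment traversed by a spectral step, $\|(\nabla^2f(y)-B)u\|\le\eta$.*

*Proof.* Let $H=\nabla^2f(z_s)$. By (3), the Hessian differs from $H$ by at most $\delta_s$ along the path of the cycle.

We first show that $\|v_j-Hu_j\|\le\delta_s$ for all $j$ throughout the cycle. This holds at the start of cycle $0$. A learning step preserves it, because the new $v_j$ is an average of Hessians along the step, applied to $u$. At the end of the cycle $\|v_j-\nabla^2f(z_{s+1})u_j\|\le2\delta_s$, so the rescaling gives the claim for the next cycle.

Now $BU$ is the orthogonal projection of $V$ on the subspace $\{SU:S=S^\top\}$, which contains $HU$. Hence

$$\|(B-H)U\|_F\le\|V-HU\|_F\le\sqrt n\,\delta_s.$$

At a spectral step $u=Uc$ with $\|c\|\le2\sqrt n$. Thus $\|(\nabla^2f(y)-B)u\|\le\delta_s+2n\delta_s\le\eta$. ∎

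**Lemma 3.2** *Every step of Algorithm 2 satisfies $f(x-\lambda d)\le f(x)-\frac14\lambda\|d\|^2$.*

*Proof.* For a learning step this follows from $\lambda\le1/L$.

Consider a spectral step, and expand $\langle Bd,d\rangle=\sum_i\sigma_i\langle d,w_i\rangle^2$. The inactive indices contribute at most $\tau^2/(4T)$, and every active index satisfies $\lambda\sigma_i\le1$. Since $\lambda\le T$ and $\tau<\|d\|$, we get $\lambda\langle Bd,d\rangle\le\frac54\|d\|^2$. Lemma 3.1 and (16) now give

$$f(x-\lambda d)-f(x)\le-\lambda\|d\|^2+\frac{\lambda^2}2\big(\langle Bd,d\rangle+\eta\|d\|^2\big)\le-\frac\lambda4\|d\|^2.\qquad∎$$

**Lemma 3.3** *Among any $2^n$ consecutive steps of Algorithm 2, at least one is a learning step or ends a cycle.*

*Proof.* Consider consecutive spectral steps, none of which ends a cycle. The matrix $B$ is the same for all of them. Each has stepsize $1/\sigma_a$, where $a$ is its smallest active index, and we call $a$ its *type*. By Lemma 3.1 and $\lambda\|d\|^2\le T\tau^2$, the next gradient is

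$$(I-\lambda B)d+\xi,\qquad\|\xi\|\le\eta\lambda\|d\|\le\eta\tau\sqrt{\lambda T}.$$

We show by induction on $a$ that a run of steps of types at most $a$ has length at most $2^a-1$. This is trivial for $a=0$.

Suppose such a run contains two steps of type $a$, and take two successive ones. After the first of them, $|\langle d,w_a\rangle|\le\eta\tau\sqrt{T/\sigma_a}$. By induction, at most $2^{a-1}-1$ steps lie between them. Each of these has $\lambda\le1/\sigma_a$, so it increases $|\langle d,w_a\rangle|$ by at most $\eta\tau\sqrt{T/\sigma_a}$. Just before the second step of type $a$, (16) therefore gives

$$\sigma_a\langle d,w_a\rangle^2\le4^n\eta^2\tau^2T=\frac{\tau^2}{4n^2T}.$$

So $a$ is not active, which is a contradiction.

The run thus contains at most one step of type $a$, and its length is at most $2(2^{a-1}-1)+1$. The case $a=n$ proves the lemma. ∎

**Lemma 3.4** *Cycles $0,\dots,s$ of Algorithm 2 contain together at most*

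$$2^n\Big((n+1)(s+1)+n\log_2\frac{\max\{L,\delta_0\}}{\delta_s}\Big)$$

*steps.*

*Proof.* Suppose that $K$ learning steps have been made up to some moment of cycle $s$. Following the determinant through the updates and rescalings, and using Hadamard's inequality, we get

$$2^K\Big(\frac{2^{-s}\delta_s}{\max\{L,\delta_0\}}\Big)^n\le|\det U|\le1.$$

This bounds $K$. By Lemma 3.3, the number of steps is at most $2^n(K+s+1)$. ∎

**Theorem 3.1** *Assume (A), and let $\varepsilon>0$. Algorithm 2 reaches an $\varepsilon$-stationary point $z_s$ within*

$$C\,n^22^{3n/2}\left(\frac{\Delta\sqrt M}{\varepsilon^{3/2}}+\log\Big(2+\frac{\|\nabla f(x_0)\|+L^2/M}{\varepsilon}\Big)\right)$$

*gradient steps, where $C$ is an absolute constant.*

*Proof.* We may assume $\|\nabla f(x_0)\|>\varepsilon$. All cycles before the first $\varepsilon$-stationary $z_s$ have tolerance greater than $\varepsilon/2$. By Lemma 3.2, a full cycle decreases $f$ by at least

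$$\frac{T\tau_s^2}4=\frac{\tau_s^{3/2}}{4\sqrt{6n^22^nM}}.\tag{17}$$

So at most $Cn2^{n/2}\Delta\sqrt M\,\varepsilon^{-3/2}$ of these cycles are full. A halving cycle gives $\tau_{s+1}\le\tau_s/2$, and $\tau_s$ never increases. So at most $1+\log_2(\|\nabla f(x_0)\|/\varepsilon)$ of them are halving cycles. Now apply Lemma 3.4, with $\delta_s^2=M\tau_s/(6n^22^n)$. ∎

**Remark 1** The order $\varepsilon^{-3/2}$ is optimal, already for $n=1$, among deterministic methods that evaluate only gradients. This is a standard resisting-oracle argument (compare [8]).

Let $\varepsilon\le L^2/(2M)$, put $\omega=\sqrt{8\varepsilon/M}$, and answer $f'=-2\varepsilon$ to each of $N$ queries. Let $\chi:\mathbb R\to[0,1]$ equal $1$ at the query points and on all gaps of length at most $2\omega$ between them. Elsewhere let $\chi$ fall to $0$ within distance $\omega$ of the nearest query point, in a $C^1$ piecewise quadratic way with $|\chi'|\le2/\omega$ and $|\chi''|\le4/\omega^2$. A function with $f'=-2\varepsilon\chi$ satisfies (A), agrees with all answers, and has $\Delta\le4\varepsilon\omega N$.

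## 4 Convergence Rates of the Function Values and the Iterates

**Definition 4.1** The function $f$ has the *KŁ property* at $\bar x$ if there are $\nu>0$ and a continuous concave function $\varphi:[0,\nu)\to[0,\infty)$, with $\varphi(0)=0$ and with a positive continuous derivative on $(0,\nu)$, such that

$$\varphi'\big(f(x)-f(\bar x)\big)\,\|\nabla f(x)\|\ge1$$

for all $x$ near $\bar x$ with $0<f(x)-f(\bar x)<\nu$. It has *exponent* $\theta$ at $\bar x$ if one can take $\varphi(t)=\frac C\theta t^\theta$.

In this section the algorithms are assumed not to stop, and $k$ counts all gradient steps. Put $\hat f_k=f(x_k)$ for Algorithm 2. For Algorithm 1 put $\hat f_k=f(z_s)$, where cycle $s$ contains the step taken from $x_k$. In both cases $\hat f_k$ is nonincreasing and $f(x_k)\le\hat f_k$.

**Theorem 4.1** *Assume (A). Let $f$ be coercive and have the KŁ property at each critical point. Then the iterates of either algorithm have finite length and converge to a critical point $x^*$.*

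*Suppose that $f$ has exponent $\theta\in(0,1)$ at $x^*$, and put $\rho_k=\hat f_k-f(x^*)>0$. Then $\|x_k-x^*\|=O(\rho_k^\theta)$, and the following rates hold for some $Q\in(0,1)$.*

*(1) For Algorithm 1,*

$$\rho_k=\begin{cases}O\big((\log k/k)^{4/(3-7\theta)}\big),&\theta\le1/3,\\ O\big(k^{-2/(1-2\theta)}\big),&1/3<\theta<1/2,\\ O(Q^k),&\theta\ge1/2.\end{cases}$$

*(2) For Algorithm 2,*

$$\rho_k=\begin{cases}O\big(k^{-2/(1-3\theta)}\big),&\theta<1/3,\\ O(Q^k),&\theta\ge1/3.\end{cases}$$

*Proof.* **Step 1. Convergence.** We use the argument of [1]. Let $y_j=z_j$ for Algorithm 1 and $y_j=x_j$ for Algorithm 2. Let $\ell_j$ be the length of the path from $y_j$ to $y_{j+1}$. By (3) and Lemma 2.3, or by Lemma 3.2,

$$f(y_j)-f(y_{j+1})\ge\frac1{160}\|\nabla f(y_j)\|\,\ell_j>0.$$

Hence $\{y_j\}$ is bounded. By Theorem 2.1 or 3.1, it has an accumulation point $x^*$ that is critical. The numbers $D_j=f(y_j)-f(x^*)$ are positive and decrease to zero.

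If $j$ is large and $y_j$ lies in the KŁ neighborhood of $x^*$, the concavity of $\varphi$ gives

$$\ell_j\le160\,\varphi'(D_j)(D_j-D_{j+1})\le160\big(\varphi(D_j)-\varphi(D_{j+1})\big).$$

Choose $j$ with $\|y_j-x^*\|+160\varphi(D_j)$ sufficiently small. By induction, all later points remain in the neighborhood, and the length of the path after any later $y_i$ is at most $160\varphi(D_i)$. This proves finite length, convergence, and $\|x_k-x^*\|=O(\rho_k^\theta)$.

From now on put $\beta=1/(1-\theta)$. For large $s$, the KŁ inequality reads

$$f(z_s)-f(x^*)=O\big(\|\nabla f(z_s)\|^\beta\big).\tag{18}$$

**Step 2. Algorithm 1.** Let $s_i$ be the first index with $\|\nabla f(z_{s_i})\|\le2^{-i}$. The algorithm keeps no information between cycles, so Theorem 2.1 can be applied from $z_{s_i}$. We take $\varepsilon=2^{-i-1}$, and by (18) we may take $\Delta=O(2^{-i\beta})$. The number of steps from $z_{s_i}$ to $z_{s_{i+1}}$ is therefore

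$$O\big(2^{i(1-\beta/2)}+i\,2^{i(7/4-\beta)}\big).$$

If the step from $x_k$ is one of these, then $\rho_k=O(2^{-i\beta})$. Summing over the stages up to $i$ gives

$$k=\begin{cases}O\big(i\,2^{i(7/4-\beta)}\big),&\beta\le3/2,\\ O\big(2^{i(1-\beta/2)}\big),&3/2<\beta<2,\\ O(i),&\beta\ge2.\end{cases}$$

Eliminating $i$ proves part (1), since $\beta/(7/4-\beta)=4/(3-7\theta)$ and $\beta/(1-\beta/2)=2/(1-2\theta)$.

**Step 3. Algorithm 2.** Let stage $i$ consist of the cycles with $2^{-i-1}<\tau_s\le2^{-i}$. During this stage $\rho_k=O(2^{-i\beta})$, by (18), the definition of $\tau_s$, and the monotonicity of the function values. The stage contains at most one halving cycle. By (17), it contains $O(2^{i(3/2-\beta)})$ full cycles. For a step in stage $i$, Lemma 3.4 thus gives

$$k=\begin{cases}O\big(2^{i(3/2-\beta)}\big),&\beta<3/2,\\ O(i),&\beta\ge3/2.\end{cases}$$

Since $\beta/(3/2-\beta)=2/(1-3\theta)$, this proves part (2). ∎

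For example, at $\theta=1/4$ the rate $k^{-2}$ in (1) becomes $(\log k/k)^{16/5}$ for Algorithm 1 and $k^{-8}$ for Algorithm 2.

**Remark 2** For a coercive $C^3$ function, global Lipschitz constants are not needed. Let $\Omega$ be a closed ball containing all points within distance $1$ of $\{f\le f(x_0)\}$. Take $L$ and $M$ valid on $\Omega$, with $M\ge\max_\Omega\|\nabla f\|$. A cycle has length at most $T\tau\le\sqrt{\tau/M}\le1$, so it stays in $\Omega$ and the proofs apply. In particular, Theorem 4.1 covers every coercive real analytic function.

**Remark 3** If function values are available, the rates of Theorem 4.1 can be obtained without knowing $L$ and $M$, in the spirit of [16]. Start with arbitrary positive estimates, and test the conclusion of Lemma 2.3, or those of Lemmas 3.2 and 3.3. When a test fails, double both estimates and start afresh from the first point of the current cycle. This happens only finitely often. The proof of Theorem 4.1 uses the Lipschitz conditions only through the tested conclusions, so it applies after the last failure.

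## 5 Two Test Problems

The following examples show why we allow unbounded stepsizes and take $g=0$. Both use an elementary fact. Suppose that $\alpha,b,y_0>0$, $by_0^\alpha\le\frac12$, and

$$y_k(1-by_k^\alpha)\le y_{k+1}\le y_k.\tag{19}$$

Since $(1-r)^{-\alpha}\le1+2^{\alpha+1}r$ on $[0,\frac12]$, we have $y_{k+1}^{-\alpha}\le y_k^{-\alpha}+2^{\alpha+1}b$. Hence $y_k\ge ck^{-1/\alpha}$ for all $k\ge1$ and some $c>0$.

### 5.1 Bounded stepsizes

Let $f(x)=|x|^p/p$ on $\mathbb R$ with $p\ge3$. Its KŁ exponent at $0$ is $\theta=1/p$, and Remark 2 applies to it. Suppose that $\lambda_k\le b$ for all $k$, and that $x_0>0$ satisfies $bx_0^{p-2}\le\frac12$. Then the iterates of (2) satisfy (19) with $\alpha=p-2$, so

$$f(x_k)\ge c'k^{-p/(p-2)}=c'k^{-1/(1-2\theta)}.$$

The stepsizes of [16] are bounded by the initial stepsize plus the sum of the control series. Without inertia, they therefore cannot improve the exponent in (1).

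### 5.2 A convex constraint

Let $p\ge4$ be even, let $g$ be the indicator function of the closed unit disc, and let

$$f(u,v)=\frac{v^p}p-\frac{u^2+v^2}2.$$

We may modify $f$ outside a neighborhood of the disc so that (A) holds.

The point $(1,0)$ minimizes $F=f+g$, and $F-\min F=v^p/p$ on the unit circle. On the circle, the tangential part of $\nabla f$ has size $|uv^{p-1}|$. At interior points near $(1,0)$, we have $\|\nabla f\|\ge\frac12$. Hence $F$ has KŁ exponent $\theta=1/p$ at $(1,0)$, with $\operatorname{dist}(0,\partial F)$ in place of the gradient norm.

Let $x=(u,v)$ lie on the circle, with $u>0$ and $0<y:=v/u\le\frac12$. For every $\lambda>0$, the point

$$x-\lambda\nabla f(x)=\big((1+\lambda)u,\ (1+\lambda)v-\lambda v^{p-1}\big)$$

has inner product at least $1$ with $x$. The proximal map therefore projects it radially onto the circle. The new ratio is

$$y\Big(1-\frac\lambda{1+\lambda}v^{p-2}\Big)\in\big[\,y(1-y^{p-2}),\ y\,\big].$$

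By (19), the proximal gradient method satisfies $F(x_k)-\min F\ge c'k^{-1/(1-2\theta)}$ for *every* sequence of positive stepsizes. A related oracle lower bound for constrained problems in high dimension is proved in [18].

## A Proof of Lemma 2.1

By scaling we may take $L=1$, so that $\sigma\in[0,1]$. The *polynomial* of a word $(h_i)$ is $\prod_i(1-h_i\sigma)$.

Write $a=1/\sin^2\psi$ with $0<\psi\le\pi/2$. Then $a^+=1/\sin^2(\psi/2)$ and $a^-=1/\cos^2(\psi/2)$. Hence

$$a^++a^-=a^+a^-=4a,\qquad1<a^-\le2\le a^+\le4a.$$

The last entry of $S_j(a)$ is $1/\sin^2(2^{-j}\psi)\ge4^{j-1}$.

**Step 1. Sums and lengths.** By induction in (4), the entries of $S_j(a)$ sum to a number in $[a4^j,(a+1)4^j]$. In particular, the entries of $W_J$ sum to at least $4^J$.

The length $N_j$ of $S_j(a)$ satisfies $N_{j+1}=2N_j+N_{j-m}$, where the last term is absent for $j<m$. Since $N_{j-m}\le2^{-m}N_j$, we get

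$$N_j\le2^j\big(1+\tfrac1{2J}\big)^j\le2^{j+1}\qquad(j\le J).$$

Suppose the $N$th entry of $W_J$ lies in its part $S_j(1)$, with $j\ge1$. Then $N\le2^{j+2}$ and $t\ge4^{j-1}$, even if that entry is decreased. Thus $N\le8\sqrt t$. The case $j=0$ is immediate.

**Step 2. The polynomials.** Put

$$s_0=\sigma,\qquad s_{j+1}=4s_j(1-s_j),\qquad\Phi_j=\prod_{i<j}(1-s_i).$$

All of these take values in $[0,1]$, and

$$s_j=4^j\sigma\Phi_j,\qquad\Phi_j-\Phi_{j+1}=4^j\sigma\Phi_j^2.\tag{20}$$

We have $(1-a^-s_j)(1-a^+s_j)=1-as_{j+1}$. Therefore the polynomial of $S_j(a)$ is $(1-as_j)Q_j$, where

$$Q_0=\dots=Q_m=1,\qquad Q_{j+1}=Q_j^2\,(1-s_{j-m})\,Q_{j-m}\quad(j\ge m).$$

Thus $0\le Q_j\le\Phi_{j-m}$ for $j\ge m$, and $Q_j\le Q_{j-1}^2\le\Phi_{j-m-1}^2$ for $j>m$.

With $y=4^j\sigma$, (20) now gives $Q_j\le\min\{1,(4^{m+1}/y)^2\}$ for all $j$. Consequently

$$\max\{1,2y\}^{3/2}\,Q_j\le(2\cdot4^{m+1})^{3/2}\le23J^3.\tag{21}$$

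Call $S_l(b)$ a *block of level $l$* if $1\le b\le2$. The polynomial of a block has modulus at most one.

**Step 3. Suffixes.** We claim that the polynomial of every suffix of $S_j(a)$ has modulus at most

$$\max\{1,ay\}\max\{1,2y\}^{1/2},\qquad y=4^j\sigma.\tag{22}$$

This is clear for $j=0$. Consider a suffix of $S_{j+1}(a)$, keeping $y=4^j\sigma$. We must bound its polynomial by $\max\{1,4ay\}\max\{1,8y\}^{1/2}$.

If it is a suffix of $S_j(a^+)$, the bound follows by induction from $a^+\le4a$. Otherwise it consists of a suffix of a block of level at most $j$, possibly followed by one complete block, and then all of $S_j(a^+)$. Since $s_j\le\min\{1,y\}$, the modulus is at most

$$\max\{1,2y\}^{3/2}\max\{1,4a\min\{1,y\}\}.$$

For $y\le\frac12$ this equals $\max\{1,4ay\}$. For $y>\frac12$ it is at most $4a(2y)^{3/2}=4ay(8y)^{1/2}$. This proves (22).

For a word $S=(h_1,\dots,h_N)$ put $R(S)=\sum_ih_i\|P_{i,N}\|$. The entries of $S_{j+1}(a)$ that precede $S_j(a^+)$ sum to at most $4^{j+1}$. By (21) and (22), the polynomial of the suffix after any one of them has modulus at most

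$$\max\{1,2y\}^{3/2}\,|1-a^+s_j|\,Q_j\le92aJ^3.$$

Hence $R(S_{j+1}(a))\le R(S_j(a^+))+92J^3a4^{j+1}$. Since $R(S_0(a))=a$, induction gives

$$R(S_j(a))\le(1+92J^3j)\,a4^j\le93J^4a4^j\qquad(j\le J).\tag{23}$$

**Step 4. Prefixes.** Every proper prefix of $S_j(a)$ is a concatenation of blocks whose levels $l$ satisfy $\sum2^l\le2^{j+1}$. This follows by induction from (4), because $S_j(a^-)$ and $S_{j-m}(1)$ are blocks and $2^j+2^{j-m}+2^{j+1}\le2^{j+2}$.

Let the $k$th entry of $W_J$ lie in its part $S_j(1)$. The first $k$ entries then form a concatenation of blocks that begins with $S_0(1)\cdots S_{j-1}(1)$. Moreover,

$$\sum2^l\le3\cdot2^j,\qquad t_k\ge4^{j-1},\qquad|P_{k-1}|\le\Phi_j,\qquad|P_k|\le\Phi_j.\tag{24}$$

If entry $i$ lies in one of these blocks, of level $l$, then $\Lambda_{i,k}\ge4^{l-1}$. The later blocks do not increase the modulus of a polynomial. Using (23) with $a\le2$, we obtain

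$$\sum_{i\le k}\frac{h_i\|P_{i,k}\|}{\sqrt{\Lambda_{i,k}}}\le372J^4\sum2^l\le2232J^4\sqrt{t_k}.$$

This is (6) with $X=2232J^4$.

For $j\ge1$, Step 1, (24) and (20) give

$$\sigma\sum_{i\le k}h_iP_{i-1}^2\le2\sum_{l\le j}4^l\sigma\Phi_l^2\le10\sum_{l<j}4^l\sigma\Phi_l^2=10(1-\Phi_j)\le10(1-P_k^2).$$

The second inequality uses $\Phi_j\le\Phi_{j-1}$. For $j=0$, (5) follows from $\sigma\le1-(1-\sigma)^2$. Thus $W_J$ is $2232J^4$-stable.

**Step 5. Decreasing the last entry.** Replace $h_N$ by $\zeta h_N$, where $0<\zeta\le1$. Only the conditions with $k=N$ change.

The left side of (5) is affine in $\zeta$ and the right side is concave. The inequality holds at $\zeta=0$ and $\zeta=1$, so it holds in between.

In (6), for $i<N$, the new polynomial is $(1-\zeta)P_{i,N-1}+\zeta P_{i,N}$. The new maximum is at least $\Lambda_{i,N-1}$ and at least $\zeta\Lambda_{i,N}$. The term $i=N$ is multiplied by $\sqrt\zeta$. With $X=2232J^4$, the new sum is therefore at most

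$$X\sqrt{t_{N-1}}+X\sqrt{\zeta t_N}\le2X\sqrt{t_{N-1}+\zeta h_N}.$$

This completes the proof. ∎
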